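# Stationarity Detection in a Finite Markov Chain by Two-State Tests

Claude

*Autonomous unpublished manuscript*

Let $\boldsymbol X=\{X_n\}$ be an irreducible Markov chain on a known set of $s$ states, with unknown transition matrix and initial distribution. Asmussen, Glynn and Thorisson showed that a randomized rule can stop $\boldsymbol X$ exactly in its stationary distribution. We give a self-contained proof consisting of one balance identity for a pair of states and one product of $s$ probabilities. It uses no recursion, spanning trees or coupling, and it covers periodic chains without modification. The rule follows a single trajectory and stores two states and a few bits, but its mean run length can be exponential in $s$. For $s\ge2$, a variant based on the same identity has mean run length at most $6s^3h^2$, where $h$ is the largest mean hitting time.

Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

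General Terms: Algorithms, Theory

Additional Key Words and Phrases: Escape probability, exact sampling, initial transient, rejection sampling

## 1. INTRODUCTION

A steady-state simulation usually has to begin in a state chosen for convenience, and its early output is then biased. A warm-up period of fixed length reduces the bias, but the length required depends on transition probabilities that the analyst may be unable to examine. One would prefer a rule that watches the output and announces a moment at which the distribution is exactly stationary.

Asmussen, Glynn and Thorisson [3] proved that such a rule exists for irreducible chains with a given finite number of states. Their construction passes to continuous time and merges samplers for subsets of the state space recursively, by thinning Poisson streams. Aldous [1] went on to study approximate sampling, and two much shorter exact methods were found. That of Lovász and Winkler [11] rests on the Markov chain tree theorem; see also Crank and Fill [5]. That of Propp and Wilson [12, 13] is coupling from the past. These are the simplest proofs known to us. Both collect one transition from each state and then analyze the random graph or random map so formed.

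The proof below needs information about only two states at a time. The ratio of two stationary probabilities is a ratio of two escape probabilities, and each escape probability belongs to an event that can be observed. We propose a state at random and accept it if $s$ such events all occur. The identity for the ratio is known [2, 4]. What we contribute is the acceptance rule, which we have not found in the literature, and the resulting proof.

Section 2 fixes the terminology. Section 3 contains the theorem and the whole of its proof. The remainder is supplementary: Section 4 gives a variant with polynomial run length, Section 5 compares the proof with earlier ones and credits related ideas, and Section 6 works out an example. The supplementary results are proved in the Appendix.

## 2. DEFINITIONS AND BASIC FACTS

Let $\mathscr M^{(s)}$ be the class of irreducible transition matrices $K$ on $S=\{1,\dots,s\}$. We observe a chain $\boldsymbol X$ with matrix $K$ and arbitrary initial distribution. We also have i.i.d. uniform variables $U_0,U_1,\dots$, independent of $\boldsymbol X$. Splitting the binary digits of $U_0$ gives an unlimited supply of independent random choices. The following notions are those of [3].

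*Definition 2.1.* A random time $T$ is a *randomized stopping time* if, for each $n$, the indicator of $\{T=n\}$ is a fixed function of $X_0,U_0,\dots,X_n,U_n$. It is a *stationarity detection time* for $K$ if $\{X_{T+n}\}_{n\ge0}$ is a stationary version of the chain, for every initial distribution.

*Definition 2.2.* A random variable is *implementable* if it is a fixed function of the observations up to an a.s. finite randomized stopping time. A class of matrices is a *uniformity class* if one implementable random variable has the stationary distribution of $K$, for every $K$ in the class and every initial distribution.

We use three textbook facts about a finite irreducible chain. It has a stationary distribution $\boldsymbol\pi$ with positive entries, it a.s. visits each state infinitely often, and it has the strong Markov property.

## 3. SIMULATION OF A STATIONARY FINITE CHAIN

The result to be proved is Theorem 3.1 of [3], together with the stopping-time form in Remark 3.1 of that paper.

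THEOREM 3.1. *For each $s\ge1$ there is a randomized stopping time $T$ such that, for every $K\in\mathscr M^{(s)}$ and every initial distribution, $T$ is a.s. finite and $X_T$ has distribution $\boldsymbol\pi$. Consequently $T$ is a stationarity detection time for every such $K$, and $\mathscr M^{(s)}$ is a uniformity class.*

For $i\ne j$, define the *test* $i\to j$ as follows. Wait until the chain is in $i$, which it may be already. Then watch until it either reaches $j$ or comes back to $i$. The test is *passed* if it reaches $j$. The test $i\to i$ consists of the waiting alone and is always passed.

Every test ends a.s., and a passed test $i\to j$ leaves the chain in $j$. By the strong Markov property, the probability $q(i,j)$ of passing does not depend on anything observed before the test. It is positive, because a shortest possible path from $i$ to $j$ does not revisit $i$.

LEMMA 3.1. *For all $i,j\in S$, $\ \pi_i\,q(i,j)=\pi_j\,q(j,i)$.*

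PROOF. Let $i\ne j$, and start the chain with distribution $\boldsymbol\pi$. Let $V_n$ be whichever of $i,j$ appears first in $X_n,X_{n+1},\dots$. Since $V_0$ and $V_1$ take only these two values and have the same distribution,

$$\mathbb P(V_0=i,\,V_1=j)=\mathbb P(V_0=j,\,V_1=i).$$

Now $V_0\ne V_1$ forces $X_0=V_0$. So the left side is $\mathbb P(X_0=i,\,V_1=j)=\pi_iq(i,j)$, and likewise the right side is $\pi_jq(j,i)$. □

**Algorithm A.** (Stopping an irreducible chain on $\{1,\dots,s\}$ in stationarity)

1. Generate $I$, uniform on $S$.
2. Perform the tests $j\to1$ for all $j\ne I$, one after another.
3. Perform the test $1\to I$.
4. If all $s$ tests were passed, let $T\leftarrow$ the present time; else return to 1.

PROOF OF THEOREM 3.1. Call one execution of steps 1–4 a round. Given all that precedes it, a round chooses $I=i$ and passes all its tests with probability

$$\frac1s\,q(1,i)\prod_{j\ne i}q(j,1)\;=\;\frac{\pi_i}{s\pi_1}\prod_{j\in S}q(j,1)\;=\;c\,\pi_i. \tag{3.1}$$

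The first equality is Lemma 3.1, and $c>0$ does not depend on $i$. Thus each round succeeds with probability $c$, and $T<\infty$ a.s. The last test of the successful round leaves the chain in $I$, so

$$\mathbb P(X_T=i)=\sum_{k\ge0}(1-c)^k\,c\,\pi_i=\pi_i.$$

The algorithm neither looks ahead nor refers to $K$. Hence $T$ is a randomized stopping time and $X_T$ is implementable. By the strong Markov property, the chain is stationary from time $T$ on. □

*Remark 3.1.* The algorithm keeps only $I$, the index $j$, and a bounded number of bits for the stage it has reached and whether a test has failed.

*Remark 3.2.* It suffices to know the number of states. One can label the states in order of first appearance and start Algorithm A once $s$ of them have been seen.

## 4. A VARIANT WITH POLYNOMIAL RUN LENGTH

The constant $c$ in (3.1) can be exponentially small in $s$; see Example 6.1. This can be remedied with the same tests and the same lemma. We repeat each comparison until it is decided, and we choose the reference state at random.

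**Algorithm B.** (Stopping in stationarity by contests with a reference state)

1. Generate $R$, uniform on $S$.
2. For $j=1,\dots,s$ in turn, hold the following *contest*. Toss a coin that shows heads with probability $1/(s+1)$. Perform the test $R\to j$ on heads and the test $j\to R$ on tails. Repeat until a test is passed, and call $j$ a *winner* if the last toss was heads.
3. If there is exactly one winner $W$, wait until the chain is in $W$ and let $T\leftarrow$ the present time; else return to 1.

Let $h$ be the maximum, over $i\ne j$, of the mean time to reach $j$ from $i$.

THEOREM 4.1. *Let $s\ge2$. For every $K\in\mathscr M^{(s)}$ and every initial distribution, the time $T$ of Algorithm B is a stationarity detection time and satisfies $\mathbb ET\le6s^3h^2$.*

The algorithm does not need to know $h$. It stores $R$, $j$, the first winner and a bounded number of further bits. We claim no improvement on the best known speed: polynomial bounds go back to [11], and the method of [13] runs within a constant multiple of the cover time.

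## 5. FURTHER DISCUSSION

To compare proofs, we describe the two earlier methods in their barest forms.

*The tree method.* Choose a root uniformly, record a fresh transition out of every other state, and accept if these transitions form a tree directed toward the root. The acceptance probability is a sum over $s^{s-2}$ trees. One must prove that this sum is proportional to the stationary probability of the root, which is the Markov chain tree theorem. Algorithm A has the same propose-and-accept structure. However, its acceptance probability is a single product, and proportionality follows by substituting for one factor.

*Coupling from the past.* First remove any periodicity, and extract from the trajectory independent random maps of $S$ into itself. Compose them in reverse order until the composition is constant. One must prove that this happens, and that the constant is stationary although the number of maps is random. Algorithm A needs no change of kernel, no maps and no backward construction.

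In these forms, both methods keep a table indexed by the states. Both also require a final wait to turn the sampled state into a stopping time, whereas in Algorithm A the chain is already there.

Several ingredients have precedents.

- Lemma 3.1 follows from Corollary 8 in Chapter 2 of Aldous and Fill [2], and is Proposition 2.1 of Betz and Le Roux [4]. It is also the two-state case of the local balance equation in [3]. Our proof is the familiar observation that crossings in opposite directions balance.
- Proposing a state and accepting when the other states are led to a fixed one resembles Fill's rejection algorithm [7].
- The closest construction we know is in a footnote of Fotakis, Kalavasis and Tzamos [8]. They sample a three-point distribution from two comparisons with a common reference point, rejecting if that point loses both.
- In Algorithm B, each contest is the two-coin procedure of [6, 9]. Conditioning independent coins on exactly one success is a case of rejective sampling [10].

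The restriction to finitely many states cannot be dropped. For completeness we include the negative result of [3, Theorems 2.1 and 2.2]. The idea of the proof, slowing the chain where the rule seldom looks, is theirs; we apply it at a single state. Total variation is normalized so that its largest value is $2$.

PROPOSITION 5.1. *Let $S=\{1,2,\dots\}$ and $X_0=1$. Let $Z$ be an $S$-valued random variable that is implementable for every irreducible, aperiodic, positive recurrent matrix. Then for each $\epsilon<2$ there is such a matrix under which the distribution of $Z$ is at total variation distance more than $\epsilon$ from the stationary distribution.*

## 6. AN EXAMPLE

*Example 6.1.* Let $s\ge2$, and let the chain jump to each other state with probability $1/(s-1)$. Then $\boldsymbol\pi$ is uniform and $h=s-1$. Conditioning on the first step and using symmetry gives

$$q(i,j)=\frac1{s-1}+\frac{s-2}{s-1}\cdot\frac12=\frac{s}{2(s-1)},\qquad i\ne j.$$

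By (3.1), Algorithm A needs $(2-2/s)^{s-1}$ rounds on average.

In Algorithm B each state wins with probability $1/(s+1)$, so a round succeeds with probability $(1+1/s)^{-s}>1/e$. A contest needs at most two tests on average, and a test has mean length at most $2h$. Hence $\mathbb ET\le4esh+h\le11s^2$. For the same chain, Example 7.1 of [3] gives the bound $O(s^{2.09\log s})$ for the recursive construction.

## 7. APPENDIX: PROOFS

PROOF OF THEOREM 4.1. Given $R=r$ and the past, one toss and test in the contest for $j$ produces a win with probability $q(r,j)/(s+1)$ and a loss with probability $s\,q(j,r)/(s+1)$. The contest therefore ends a.s. Whatever happened before it, the odds that $j$ wins are

$$w_j=\frac{q(r,j)}{s\,q(j,r)}=\frac{\pi_j}{s\pi_r},$$

by Lemma 3.1. So $i$ is the only winner with probability

$$\frac{w_i}{\prod_j(1+w_j)}=c_r\pi_i,\qquad\text{where}\quad c_r=\frac1{s\pi_r\prod_j(1+w_j)}.$$

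Averaging over $R$, each round selects $i$ with probability $\bar c\,\pi_i$, where $\bar c=s^{-1}\sum_rc_r>0$. As in Section 3, $T$ is a.s. finite, $X_T$ has distribution $\boldsymbol\pi$, and the chain is stationary from time $T$ on.

For the run length we need three bounds.

(i) *The mean number of rounds is at most $es^2$.* Take $r$ with $\pi_r$ maximal. Then $\sum_jw_j=1/(s\pi_r)\le1$, so $\prod_j(1+w_j)\le e$. It follows that $c_r\ge1/(es)$ and $\bar c\ge1/(es^2)$.

(ii) *The mean number of tests in a contest is at most $h$.* Start in $i\ne j$. The number of visits to $i$ before the first visit to $j$, counting time $0$, is geometric with mean $1/q(i,j)$. It is at most the time taken to reach $j$, so $q(i,j)\ge1/h$. The same bound holds for $i=j$, since $h\ge1$.

(iii) *The mean length of a test $i\to j$ is at most $2h$.* Waiting for $i$ takes at most $h$ steps on average, and the test ends no later than the next visit to $j$.

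All three bounds hold conditionally on the past, and whether a further test or round is begun is determined by the past. They therefore multiply, as in Wald's identity. With $s$ contests per round and a final wait of mean at most $h$,

$$\mathbb ET\le es^2\cdot s\cdot h\cdot2h+h\le6s^3h^2.\qquad\square$$

PROOF OF PROPOSITION 5.1. Let $\beta$ be the stopping time associated with $Z$, and fix $\delta>0$ with $2(1-2\delta)>\epsilon$. Take $K(i,k)=2^{-k}$, so that $\pi_k=2^{-k}$. Under $K$ the maximum of $X_0,\dots,X_\beta,Z$ is a.s. finite. Hence there is a state $j$ for which the event

$$A=\{\beta<\infty\text{ and none of }X_0,\dots,X_\beta,Z\text{ equals }j\}$$

has probability greater than $1-\delta$.

For $0<\eta<1$, let $K'$ agree with $K$ outside row $j$. From $j$, let $K'$ stay put with probability $1-\eta$ and otherwise move according to $K$. Paths avoiding $j$ have the same probabilities under both matrices, and therefore so does $A$. Thus $Z=j$ has probability less than $\delta$ under $K'$.

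All entries of $K'$ are positive. Row $j$ of $K'-\mathrm{Id}$ is $\eta$ times row $j$ of $K-\mathrm{Id}$, so replacing $\pi_j$ by $\pi_j/\eta$ in $\boldsymbol\pi$ gives a summable invariant measure for $K'$. Hence $K'$ is irreducible, aperiodic and positive recurrent. For small $\eta$, its stationary distribution gives $j$ mass greater than $1-\delta$. The total variation distance is then at least $2(1-2\delta)>\epsilon$. □

## REFERENCES

1. Aldous, D. On simulating a Markov chain stationary distribution when transition probabilities are unknown. In *Discrete Probability and Algorithms*, IMA Vol. Math. Appl. 72, Springer, New York, 1995, 1–9.
2. Aldous, D., and Fill, J. A. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.
3. Asmussen, S., Glynn, P. W., and Thorisson, H. Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul. 2* (1992), 130–157.
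4. Betz, V., and Le Roux, S. Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. arXiv:1412.6979, 2014.
5. Crank, K., and Fill, J. A. Interruptible exact sampling in the passive case. arXiv:math/0202136, 2002.
6. Dughmi, S., Hartline, J. D., Kleinberg, R., and Niazadeh, R. Bernoulli factories and black-box reductions in mechanism design. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.
7. Fill, J. A. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab. 8* (1998), 131–162.
8. Fotakis, D., Kalavasis, A., and Tzamos, C. Perfect sampling from pairwise comparisons. arXiv:2211.12868, 2022.
9. Gonçalves, F. B., Łatuszyński, K., and Roberts, G. O. Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat. 31* (2017), 732–745.
10. Hájek, J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist. 35* (1964), 1491–1523.
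11. Lovász, L., and Winkler, P. Exact mixing in an unknown Markov chain. *Electron. J. Combin. 2* (1995), R15.
12. Propp, J. G., and Wilson, D. B. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms 9* (1996), 223–252.
13. Propp, J. G., and Wilson, D. B. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms 27* (1998), 170–217.
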